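# How Small Can a Realizable Aggregation Be? About 1/ε Composite Batteries for Large Time-Invariant Fleets with Bounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batteries that share their efficiencies and power-to-energy ratios can be scheduled as one composite battery. This paper determines, up to logarithmic factors, how large the model must be in the worst case when efficiencies, power limits, capacities and initial states all differ. We consider time-invariant batteries without self-discharge, whose per-unit parameters lie in a fixed range and whose initial states are bounded away from empty and full. For a horizon of $K$ steps, $O(\varepsilon^{-1}\log^{12}(K/\varepsilon))$ rescaled members of the fleet form a linear model that contains $1-\varepsilon$ times every realizable net-power dispatch. This bound does not depend on the fleet size. If the largest element's share of the rated power is at most a small multiple of $\varepsilon$, and control is sufficiently fast, then every dispatch of the model is realizable under element complementarity. Conversely, on a three-hour horizon with $K\ge1/\varepsilon$ steps, any aggregate model of this accuracy needs $\Omega(\varepsilon^{-1}\log^{-1/2}(1/\varepsilon))$ bits for some fleet. A composite model with parameters in the same range needs $\Omega(\varepsilon^{-1}\log^{-3/2}(1/\varepsilon))$ batteries.

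## I. Introduction

An aggregator that offers a battery fleet to a wholesale market must describe it by a model small enough for the operator to schedule. The model should promise only what the elements can deliver, and it should give up little of their flexibility.

That flexibility is a Minkowski sum of element sets. Exact descriptions exist for discharge-only fleets [1] and, with exponentially many constraints, for lossless fleets [2], [3]. Compact inner approximations use zonotopes [4] or selected vertices [5], and a convex surrogate can be fitted to the large-population limit [6]. The multi-battery model of Al Taha, Vincent and Bitar [7] represents a fleet by several virtual batteries obtained through clustering. How its accuracy depends on their number is studied there numerically.

Losses add a second difficulty, because an element cannot charge and discharge at once. Elsaadany, Almassalkhi and Tindemans [8] gave a realizable linear model for identical elements. Elsaadany and Almassalkhi [9] extended it to elements of different sizes, assuming symmetric power limits, a common power-to-energy ratio, common efficiencies and a nearly common initial normalized state of energy (SOE). Their elements are thus essentially scaled copies of one battery. Unequal ratios are handled by derating, whose cost does not vanish with faster control.

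General sparsification theory suggests that removing these assumptions could be expensive. Sums of symmetric convex sets in $\mathbb R^K$ reduce to about $K/\varepsilon^2$ summands [10], with sharper logarithmic factors for zonotopes [11]. In fixed dimension the exponent of $1/\varepsilon$ for zonotopes is $2-6/(K+2)$ [12], [13], which tends to 2 with the horizon.

This paper shows that the right exponent for batteries is 1, and that the horizon costs only logarithmic factors. To our knowledge, no matching size bounds were previously known for lossy fleets. For time-invariant elements with bounded per-unit parameters (Assumption 1), the contributions are:

1. A fleet of $n$ elements can be split into two parts whose optimal revenues agree, for all price signals at once, up to the contribution of polylogarithmically many batteries (Proposition 2).
2. Repeated halving gives a linear model with about $1/\varepsilon$ composite batteries and relative error $\varepsilon$. It is realizable when elements are small and control is fast (Theorem 1).
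3. At fine time resolution, no aggregate model of any form has a shorter worst-case description, apart from logarithmic factors (Theorem 2).

Halving by low-discrepancy signs is a classical technique [13]. Our use of subgaussian signs on multiscale features follows Bansal and Jiang [14], who bound the integration error of one fixed function. The new part is an analysis of storage dynamics that controls all price signals simultaneously and in relative terms.

Section II defines the models. Section III constructs the composite model, Section IV gives the lower bound, and Section V concludes. Proofs are in the Appendix.

## II. Composite Battery Modeling

### A. Battery Elements

We use the element model of [9]. There are $K$ scheduling steps of length $\Delta t$, each divided into $M$ control steps of length $\delta t$. Element $i\in\{1,\dots,N\}$ satisfies

$$
\begin{aligned}
&E^i(l+1)=E^i(l)+\delta t\big(\eta^i_{\rm c}P^i_{\rm c}(l)-P^i_{\rm d}(l)/\eta^i_{\rm d}\big),\qquad E^i(0)=E^i_0,\\
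&0\le E^i(l)\le E^i_{\max},\qquad 0\le P^i_{\rm c}(l)\le P^i_{\rm c,max},\qquad 0\le P^i_{\rm d}(l)\le P^i_{\rm d,max},\\
&P^i_{\rm c}(l)P^i_{\rm d}(l)=0 .
\end{aligned}\tag{1}
$$

**Definition 1 (Realizable dispatch).** A dispatch $p\in\mathbb R^K$ is *realizable* if some solution of (1) has $\sum_i(P^i_{\rm d}(l)-P^i_{\rm c}(l))=p_k$ at every control step $l$ of every scheduling step $k$. The set of realizable dispatches is $\mathcal R_M$.

Only net power is prescribed here, whereas [9] prescribes total charging and total discharging separately.

### B. Composite Batteries

Each element has a size $w=P_{\rm d,max}$ and per-unit parameters $\theta=(\sigma,a,E,e)$, where

$$
\sigma=\frac1{\eta_{\rm c}\eta_{\rm d}}\ge1,\qquad a=\frac{P_{\rm c,max}}{\sigma w},\qquad E=\frac{\eta_{\rm d}E_{\max}}{w},\qquad e=\frac{\eta_{\rm d}E_0}{w}.
$$

Let $\mathcal B(\theta)$ be the set of vectors $d-\sigma c\in\mathbb R^K$ such that, for all $k$,

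$$
c_k,d_k\ge0,\qquad \frac{c_k}{a}+d_k\le1,\qquad 0\le e+\Delta t\sum_{j\le k}(c_j-d_j)\le E. \tag{2}
$$

Averaging (1) over each scheduling step gives

$$
\mathcal R_M\subseteq\mathcal F:=\sum_{i=1}^N w_i\mathcal B(\theta_i)\qquad\text{for every }M.
$$

**Definition 2 (Accuracy and order).** An *$\varepsilon$-model* of the fleet is any set $\mathcal M$ with $(1-\varepsilon)\mathcal F\subseteq\mathcal M\subseteq\mathcal F$. A *composite model of order $m$* is a set $\sum_{j=1}^m\hat w_j\mathcal B(\hat\theta_j)$ with $\hat w_j\ge0$.

A composite model of order $m$ has $m$ energy states and $O(m)$ linear constraints per step.

## III. Fleet Reduction and Disaggregation

### A. Assumptions for the Analysis

**Assumption 1 (Bounded heterogeneity).** With time measured in hours, there is an integer $\kappa\ge2$ such that $\Delta t\le\kappa$ and every element is *$\kappa$-bounded*. This means that $\sigma\le\kappa$ and that any two of the numbers $1,a,e,E-e$ are within a factor $\kappa$ of each other.

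The sizes $w_i$ are unrestricted. Throughout, constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$, and those written $C$, depend only on $\kappa$. We write $x^\pm=\max\{\pm x,0\}$.

### B. Revenue and Throughput

Compact convex sets are compared through their support functions. For a battery, this is the optimal revenue

$$
h_\theta(g)=\max_{p\in\mathcal B(\theta)}\Delta t\sum_kg_kp_k
$$

under prices $g\in\mathbb R^K$ of arbitrary sign.

For disjoint sets of steps $\mathsf C,\mathsf D$, the *throughput* $T(\mathsf C,\mathsf D;a,E,e)$ is the largest value of $\Delta t\sum_kd_k$ in (2) when charging is confined to $\mathsf C$ and discharging to $\mathsf D$.

**Proposition 1 (Revenue formula).** Let $\rho=(1+a\sigma)/(1+a)$. Then

$$
h_\theta(g)=H_\theta(g)+(\rho-1)\Delta t\sum_kg_k^-,\qquad H_\theta=H^+_\theta+\rho aH^-_\theta, \tag{3}
$$

where

$$
\begin{aligned}
H^+_\theta(g)&=\int_0^\infty T\big(\{\sigma g<\ell\},\{g>\ell\};a,E,e\big)\,d\ell,\\
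H^-_\theta(g)&=\int_{-\infty}^0T\Big(\{g>\ell\},\{g<\ell\};\frac1a,\frac Ea,\frac{E-e}a\Big)\,d\ell .
\end{aligned}
$$

*Proof.* See Appendix A. ∎

The last term of (3) is earned by dissipating energy at negative prices.

Errors will be measured against the reference battery $(\sigma_0,1,2,1)$. Write $H_*(g;\sigma_0)$ for its value of $H^++H^-$. For $\kappa$-bounded $\theta$ with $\sigma\le\sigma_0$,

$$
\Delta t\|g\|_\infty\lesssim H_*(g;\sigma_0)\lesssim h_\theta(g)\lesssim K\Delta t\|g\|_\infty. \tag{4}
$$

The first inequality uses one step with extreme price. The second scales each reference throughput schedule by $1/\kappa$. The third follows from the power limits.

### C. Halving a Fleet

**Proposition 2 (Balanced halves).** Under Assumption 1, consider at most $n$ elements with $\sigma_i\ge\sigma_0\ge1$. Put $\Gamma=2nK$ and $\mathcal L=\log_2\Gamma$. There are random signs $\chi_i\in\{-1,1\}$ such that, with probability at least $1-\Gamma^{-10}$,

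$$
\Big|\sum_i\chi_iw_iH_{\theta_i}(g)\Big|\lesssim\mathcal L^{10}H_*(g;\sigma_0)\max_iw_i\qquad\text{for all }g\in\mathbb R^K, \tag{5}
$$

and

$$
\Big|\sum_i\chi_iw_i(\rho_i-1)\Big|\lesssim\mathcal L^{2}\max_iw_i(\rho_i-1). \tag{6}
$$

*Proof.* See Appendix B. ∎

Independent signs would leave an error of order $\sqrt n$ in (5). The improvement comes from writing the revenue as a sum of simple terms with two properties. Each term has a bounded mixed derivative in efficiency and charging power. Also, coarsening the price signal changes a term by a function of $(E,e)$ that is small and, on average, has few linear pieces. Interpolating between these properties gives just enough cancellation for a union bound over all coarsened signals.

### D. Guaranteeing Element Complementarity

**Proposition 3 (Realizing the linear model).** Under Assumption 1 there is a constant $C$ with the following property. If $0<\gamma<1/2$, $\max_iw_i\le(\gamma/C)\sum_iw_i$ and $M\ge C/\gamma^2$, then $(1-\gamma)\mathcal F\subseteq\mathcal R_M$.

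*Proof.* See Appendix C. ∎

The two hypotheses play the roles of the one-element power reserve and the SOE buffer in [8], [9].

### E. Composite Model for Heterogeneous Fleets

**Algorithm 1 (One halving round).** Let $n$ be the current number of elements, with $\Gamma$ and $\mathcal L$ as in Proposition 2.

1. Sort the elements by increasing $\sigma_i$. Compute $S_i=\sum_{j\le i}w_j$ and $S'=\sum_jw_j(\rho_j-1)$.
2. Delete the elements with $S_i\le S_n/\Gamma$.
3. Keep unchanged each remaining element with $w_i>16\mathcal LS_i/n$ or $w_i(\rho_i-1)>8S'/n$.
4. Group the others by $\lceil\log_2S_i\rceil$. In each group, draw signs from Proposition 2, with $\sigma_0$ the smallest $\sigma_i$ in the group. If necessary, reverse all signs of the group so that at least half are negative.
5. In these groups, delete the elements with negative sign and double the sizes of the others.

**Theorem 1 (Realizable composite model).** Under Assumption 1 there is a constant $C$ such that, for $0<\varepsilon<1/2$, every fleet has a composite model $\hat{\mathcal F}$ of order

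$$
m\le C\varepsilon^{-1}\log^{12}(K/\varepsilon)
$$

with $(1-\varepsilon)\mathcal F\subseteq\hat{\mathcal F}\subseteq(1-\varepsilon/2)\mathcal F$. Its batteries are rescaled members of the fleet. Repeating Algorithm 1 and rescaling finds such a model with probability at least $1/2$.

If, in addition, $\max_iw_i\le(\varepsilon/C)\sum_iw_i$ and $M\ge C/\varepsilon^2$, then

$$
(1-\varepsilon)\mathcal R_M\subseteq\hat{\mathcal F}\subseteq\mathcal R_M. \tag{7}
$$

*Proof.* See Appendix D. ∎

Suppose the fleet enters a unit-commitment problem only through its net power. Under (7), the composite model gives a realizable schedule. Its cost is no larger than the optimum of the element-level mixed-integer model with every element scaled by $1-\varepsilon$.

**Remark (Practical considerations).** Theorem 1 is a scaling law, and its constant and logarithmic factor are too large to serve as a sizing rule. The construction uses no price data. Disaggregation takes place after scheduling: one solves a linear feasibility problem over $\mathcal F$ and then applies Appendix C. Unlike the priority stack controller of [9], this requires the whole schedule in advance.

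## IV. Limits of Aggregate Models

The next result applies to every kind of model, including nonlinear and learned ones. It holds even for half-full batteries with about two hours of storage and about 80% round-trip efficiency.

**Theorem 2 (Lower bound).** For each $\kappa\ge2$ there is $c>0$ such that the following holds. Let $0<\varepsilon\le c$, $K\ge1/\varepsilon$ and $\Delta t=3/K$. For all sufficiently large $N$ there is a family of fleets, each consisting of $N$ $\kappa$-bounded elements of size $1/N$, such that:

1. The family has at least $2^{c/(\varepsilon\sqrt{\log(1/\varepsilon)})}$ members, and no two share an $\varepsilon$-model. Any encoding of $\varepsilon$-models therefore uses $\Omega(\varepsilon^{-1}\log^{-1/2}(1/\varepsilon))$ bits for some member.
2. For some member, every composite $\varepsilon$-model made of $\kappa$-bounded batteries has order at least $c\,\varepsilon^{-1}\log^{-3/2}(1/\varepsilon)$. These batteries need not belong to the fleet.

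*Proof.* See Appendix E. ∎

When $K$ is also bounded by a polynomial in $1/\varepsilon$, the two theorems show that the worst-case order is $\varepsilon^{-1+o(1)}$.

## V. Conclusion

For time-invariant fleets with bounded heterogeneity, about $1/\varepsilon$ composite batteries achieve relative accuracy $\varepsilon$ without any of the uniformity assumptions of [9]. The model is realizable when elements are small and control is fast, and its exponent is optimal at fine time resolution. Practical constants, causal disaggregation, self-discharge and time-varying availability are not addressed here.

## VI. AI Usage Disclosure

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked.

## Appendix

### A. Proof of Proposition 1

Fix the net flow $v_k=d_k-c_k\in[-a,1]$. If $g_k\ge0$, it is best to take $\min\{c_k,d_k\}=0$, which earns at the rate $g_k(v_k^+-\sigma v_k^-)$. If $g_k<0$, it is best to take $c_k/a+d_k=1$, which earns at the rate $\rho g_kv_k+(\rho-1)g_k^-$.

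After removing the last term of (3), we therefore maximize $\Delta t\sum_k(g^{\rm d}_kd_k-g^{\rm c}_kc_k)$ subject to $0\le c_k\le a$, $0\le d_k\le1$ and the SOE limits. Here $(g^{\rm c}_k,g^{\rm d}_k)$ equals $(\sigma g_k,g_k)$ if $g_k\ge0$ and $(\rho g_k,\rho g_k)$ otherwise.

In the variables $x=\Delta t(d,-c)$, the constraints are two-sided bounds on sums over a laminar family, namely singletons and time prefixes. Such a polytope $Q$ is a generalized polymatroid, so the greedy formula [15] holds for every vector $\pi$:

$$
\max_Q\pi\cdot x=\int_0^\infty\max_Q\sum_{\pi_j>\ell}x_j\,d\ell+\int_{-\infty}^0\max_Q\Big(-\sum_{\pi_j<\ell}x_j\Big)d\ell .
$$

This structure is used for lossless devices in [3].

For almost every $\ell>0$, the inner problem pays 1 per unit discharged in $\mathsf D=\{g>\ell\}$ and costs 1 per unit charged outside $\mathsf C=\{\sigma g<\ell\}$. By backward induction, its value function has slopes in $[0,1]$ with respect to stored energy. Hence the *greedy policy* is optimal: charge as much as possible on $\mathsf C$, discharge as much as possible on $\mathsf D$, and idle otherwise. This policy is admissible in the definition of $T(\mathsf C,\mathsf D;a,E,e)$, so it attains $T$ as well. The first integral is thus $H^+_\theta$.

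For $\ell<0$, exchange charging with discharging and stored energy with free capacity, and divide by $a$. The same argument applies. Substituting $\rho\ell$ for $\ell$ shows that the second integral is $\rho aH^-_\theta$. ∎

### B. Proof of Proposition 2

We use two published results. A random vector $Y$ is *$s$-subgaussian* if $\mathbb E\exp(Y\cdot f)\le\exp(s^2\|f\|^2/2)$ for all $f$.

- **Gram–Schmidt walk** [16]. For finitely many vectors $\Phi_i$ of norm at most 1 in a Hilbert space, there are random signs for which $\sum_i\chi_i\Phi_i$ is $\sqrt{40}$-subgaussian.
- **Rectangle discrepancy** [17]. Any $t$ points in the plane can be two-colored so that the color counts in every axis-parallel rectangle differ by $O(\log^{3/2}(2t))$.

Splitting every step into $\kappa^3$ equal steps with the same price changes no throughput or revenue, and changes $\mathcal L$ by a bounded factor. We may therefore assume $\Delta t\le\kappa^{-2}$.

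#### 1) The greedy policy as a reflected walk

For a finite real sequence $u$ of demands and $r\in[0,E]$, define the depth of discharge by $r_0=r$ and $r_t=\operatorname{clip}(r_{t-1}+u_t)$, where clip projects onto $[0,E]$. Each $r_t$ is nondecreasing in $r$ and $u$. The unmet demand is

$$
U(u;r)=\sum_t(r_{t-1}+u_t-E)^+ .
$$

For $r=0$, write $U(u)$ for the unmet demand and $R(u)$ for the final depth. Let $\bar u$ be $u$ reversed.

**Lemma 1.**

(a) $U(u;r)=U(u)+(r+R(\bar u)-E)^+$. Moreover, for each $t$,

$$
U(u;r)=U(u_{<t};r)+U(u_{>t})+\big(r_{t-1}+u_t+R(\overline{u_{>t}})-E\big)^+. \tag{8}
$$

(b) If the sums of $u$ and $u'$ over every interval differ by at most $\zeta$, then $|R(u)-R(u')|\le\zeta$. If a suffix $v$ of $u$ has $|\sum_tv_t|\ge E$, then $R(u)=R(v)$.

(c) As a function of $E\ge1/\kappa$, $R(u)$ is continuous and piecewise linear, with slopes in $\{0,1\}$ and $O(1+\sum_tu_t^+)$ pieces.

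*Proof.* (a) For $r\in[0,E]$ and real $v$,

$$
(r+v-E)^+=(v-E)^++(r+\operatorname{clip}(v)-E)^+.
$$

Assume the first claim for shorter sequences, and put $\hat r=R(\overline{u_{>1}})$. The identity with $\hat r$ in place of $r$, and $r+u_1$ in place of $v$, gives (8) for $t=1$. The identity with $v=u_1+\hat r$ then gives the first claim. Restarting the walk at $r_{t-1}$ gives (8) in general.

(b) Whenever two walks satisfy $r_t>r'_t$, we have $r_t>0$ and $r'_t<E$. Hence $r_t\le r_{t-1}+u_t$ and $r'_t\ge r'_{t-1}+u'_t$. Summing from the last time at which $r_t\le r_t'$ proves the first claim. If two walks driven by $v$ never meet, the same inequalities give $-E<\sum_tv_t<E$. This proves the second claim.

(c) Continuity and the slopes follow from the recursion. By (a), $R(u)=U(\bar u;E)-U(\bar u;0)$. The optimality of the greedy policy in Appendix A also holds for step-dependent limits. Each of the two terms is therefore the minimum of a linear program whose right-hand side is affine in $E$. Each is convex and nonincreasing on $E\ge0$, takes values in $[0,\sum_tu_t^+]$, and has integer slopes by the recursion. On $E\ge1/\kappa$ these slopes lie in $[-\kappa\sum_tu_t^+,0]$, which bounds the number of pieces. ∎

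#### 2) Words and their effective length

A *word* $\mathbf u$ is a sequence of charging and discharging *letters*. All letters have the same mass $\mu$, and letter $t$ has a threshold $\xi_t\in[-\infty,\infty]$. The mass $W$ of the word is $\mu$ times its length. Given $(x,y,a)$, the demands are

$$
u_t=\mu\,\mathbf 1[y<\xi_t]\quad\text{(discharging)},\qquad u_t=-a\mu\,\mathbf 1[x>\xi_t]\quad\text{(charging)}.
$$

A letter is *active* if its demand is nonzero. Every demand is nonincreasing in both $x$ and $y$. The throughput of the word is

$$
T_{\mathbf u}(x,y,a,E,e)=\sum_tu_t^+-U(u;E-e).
$$

Let $T_*(\mathbf u)$ be its value when all letters are active and $(a,E,e)=(1,2,1)$.

**Lemma 2.** Every word with $\mu=\Delta t$ has a subsequence of mass $O(T_*(\mathbf u))$ with the same throughput for all $x,y$ and all $\kappa$-bounded $(a,E,e)$.

*Proof.* Put $n_0=\lfloor1/(\kappa^2\Delta t)\rfloor$ and $\beta=n_0\Delta t\in[\frac12\kappa^{-2},\kappa^{-2}]$. If there are at most $n_0$ discharging letters, the initial energy serves them all. We then delete all charging letters, leaving mass $T_*$.

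Otherwise $T_*\ge\beta$. Cut the word into blocks, closing a block as soon as it has at least $n_0$ letters of each type. The reference battery can charge $\beta$ and discharge $\beta$ in alternate closed blocks, so there are $O(T_*)$ blocks. Every block has at most $n_0$ letters of one type. It suffices to reduce each block to mass $O(1)$ without changing its exit depth or discharged energy.

Suppose a block has at most $n_0$ discharging letters. Let $\mathrm{Pre}$ and $\mathrm{Suf}$ be its largest prefix and suffix demand sums, allowing empty ones, and let $\mathrm{Tot}$ be its total demand. Since $\beta\le E$, we have $U(u)=0$, $R(\bar u)=\mathrm{Pre}$ and $R(u)=\mathrm{Suf}$.

From entry depth $r$, the unmet demand is therefore $\lambda=(r+\mathrm{Pre}-E)^+$. The exit depth is $\max\{\mathrm{Suf},\,r+\mathrm{Tot}-\lambda\}$, because a walk that is clipped at 0 merges with the walk started at 0. We need only preserve $\mathrm{Pre}$, $\mathrm{Suf}$ and $\max\{\mathrm{Tot},-2\kappa\}$.

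Keep all discharging letters. Order the charging letters by increasing threshold, so that the active ones always form an initial segment. Keep the first $\lceil3\kappa^2/\Delta t\rceil$ of them. Whenever any other charging letter is active, $\mathrm{Tot}\le-2\kappa$ both before and after deletion.

To preserve $\mathrm{Pre}$, use a test configuration with $a=1/\kappa$ in which exactly the discharging letters and the marked charging letters are active. Go through the charging letters in threshold order, and mark one if activating it lowers the test value of $\mathrm{Pre}$. This value is a multiple of $\Delta t/\kappa$ in $[0,\beta]$, so at most $\kappa n_0$ letters are marked. Keep these, keep the letters marked in the same way for $\mathrm{Suf}$, and delete all charging letters not kept.

In an arbitrary configuration, let $t$ be the leftmost active deleted letter. When $t$ was examined, some maximizing test prefix ended at a position $j<t$. All segments starting at $j+1$ then had nonpositive test sums. The current demands, with or without the deletions, are no larger than those test demands. So in both words some maximizing prefix ends before $t$, and there their demands agree. This preserves $\mathrm{Pre}$, and the argument for $\mathrm{Suf}$ is symmetric.

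If the block instead has at most $n_0$ charging letters, apply the same argument to the stored energy $E-r$ and the supplies $-u_t$. The total positive supply is at most $\kappa\beta\le E$. Order the discharging letters by decreasing threshold and test with $a=\kappa$. This preserves the exit state and the absorbed energy, and hence the discharged energy. ∎

Lemma 1(a) gives

$$
T_{\mathbf u}=\sum_tu_t^+-U(u)-(R(\bar u)-e)^+,\qquad U(vv')=U(v)+U(v')+(R(v)+R(\bar v')-E)^+. \tag{9}
$$

We call the last term of either identity an *atom*. It is a function $G(x,y,a,E,e)$ determined by a word and, in the second case, a splitting point. It takes values in $[0,W]$ and is nonincreasing in $x$ and $y$.

Fix a measurable weight $\omega:[0,1]\to[0,1]$, and write

$$
\langle G\rangle(\tau,a,E,e)=\int_0^1\omega(y)\,G(y-\tau,y,a,E,e)\,dy .
$$

#### 3) An interpolation inequality

Let $\Omega_b=[0,b]\times[1/\kappa,b]^2\times[0,b]$ and $B=2\kappa+4$. Functions of $z=(\tau,a,E,e)$ are taken on $\Omega_B$. Let $\mathbf v_1,\dots,\mathbf v_4$ be the coordinate directions and $\mathbf v_5=\mathbf v_3+\mathbf v_4$. For $0\le j\le J=\lceil\mathcal L\rceil$, define the commuting averages

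$$
A^r_jf(z)=2^j\int_0^{2^{-j}}f(z+t\mathbf v_r)\,dt,\qquad A^r_{-1}=0,
$$

and put $D^r_j=A^r_j-A^r_{j-1}$. For $\mathbf j\in\{0,\dots,J\}^5$, let

$$
V'_{\mathbf j}=\max_{3\le p<q\le5}2^{-j_p-j_q},\qquad V_{\mathbf j}=2^{-j_1-j_2}V'_{\mathbf j}.
$$

We use two seminorms. The first, $\|f\|_{\rm mix}$, is the least common bound on $|f|$, its difference quotients in $\tau$ and in $a$, and its mixed difference quotients in $(\tau,a)$. For the second, given a function $\phi(E,e)$, set

$$
[\phi]=\max_{\mathbf j}\frac{\|D^3_{j_3}D^4_{j_4}D^5_{j_5}\phi\|_{L^1}}{V'_{\mathbf j}},\qquad\|f\|_{\rm pc}=\iint[f(\tau,a,\cdot,\cdot)]\,d\tau\,da,
$$

with all integrals over the coordinate ranges of $\Omega_{B-2}$.

Call a convex polygon *aligned* if each side lies on a line where $e$, $E-e$ or $E$ is constant.

**Lemma 3.**

(a) Every aligned polygon $\Pi$ has $[\mathbf 1_\Pi]\lesssim1$.

(b) Let $\tilde f=\prod_{r=1}^5(A^r_J)^2f$. There are vectors $\Phi(z)$ in a Hilbert space and a linear map $\Psi$ into that space such that, for $z\in\Omega_{2\kappa}$,

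$$
\tilde f(z)=\Phi(z)\cdot\Psi f,\qquad\|\Phi(z)\|^2\lesssim\mathcal L^5,\qquad\|\Psi f\|^2\lesssim\mathcal L^5\|f\|_{\rm mix}\|f\|_{\rm pc}.
$$

*Proof.* (a) Almost everywhere, $\mathbf 1_\Pi$ is a signed sum of eight products $\iota_1\iota_2\iota_3$, where $\iota_1=\mathbf 1[e\ge c_1]$, $\iota_2=\mathbf 1[E-e\ge c_2]$ and $\iota_3=\mathbf 1[E\ge c_3]$. Such a product equals $\iota_1\iota_2$ if $c_1+c_2\ge c_3$, and $\iota_1\iota_3+\iota_2\iota_3-\iota_3$ otherwise.

In coordinates along two of the directions, say $\mathbf v_p$ and $\mathbf v_q$, each resulting term is a product of one-variable step functions or constants. On a bounded interval, $D_j$ maps such a function to one with $L^1$ norm $O(2^{-j})$. These two operators therefore give the bound $O(2^{-j_p-j_q})$. The third operator is a convolution with a measure of total variation at most 2.

(b) Put $D_{\mathbf j}=\prod_rD^r_{j_r}$ and $S_{\mathbf j}=\prod_r(A^r_{j_r}+A^r_{j_r-1})$. Telescoping in each direction gives $\tilde f=\sum_{\mathbf j}S_{\mathbf j}D_{\mathbf j}f$.

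The kernel $k_{\mathbf j}$ of $S_{\mathbf j}$ is nonnegative and has integral at most 32. Convolving first along $\mathbf v_1,\mathbf v_2,\mathbf v_p,\mathbf v_q$ shows that it is bounded by $32/V_{\mathbf j}$. Hence $\|k_{\mathbf j}\|_2^2\lesssim1/V_{\mathbf j}$. In $\bigoplus_{\mathbf j}L^2(\Omega_{B-2})$, take

$$
\Phi(z)=\big(V_{\mathbf j}^{1/2}k_{\mathbf j}(\cdot-z)\big)_{\mathbf j},\qquad\Psi f=\big(V_{\mathbf j}^{-1/2}D_{\mathbf j}f\big)_{\mathbf j}.
$$

For $j\ge1$, $D^r_j$ is half an average of differences at distance $2^{-j}$. Therefore

$$
\|D_{\mathbf j}f\|_2^2\le\|D_{\mathbf j}f\|_\infty\|D_{\mathbf j}f\|_1\lesssim2^{-j_1-j_2}\|f\|_{\rm mix}\cdot V'_{\mathbf j}\|f\|_{\rm pc}.
$$

Summing over the $O(\mathcal L^5)$ indices completes the proof. ∎

#### 4) Coarsening an atom

For each letter type, color the points $(t,\xi_t)$ with low rectangle discrepancy and keep a color class of at most half the size. Then double $\mu$. For each atom $G$, fix one such choice and call the resulting atom $G'$.

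The length is at least halved, and the mass does not increase. Regard deleted letters as zero demands. For every $x,y$ and $a\le B$, all interval sums then change by $O(\mu\mathcal L^2)$, provided the word has at most $K$ letters.

**Lemma 4.** If an atom has at most $K$ letters and mass $W\le K$, then

$$
\|\langle G\rangle\|_{\rm mix}\lesssim W,\qquad\|\langle G-G'\rangle\|_{\rm pc}\lesssim\mu\mathcal L^3 .
$$

*Proof of the first bound.* Let $\gamma(x,y)\in[0,\zeta]$ be nonincreasing in both variables. For $s>0$,

$$
0\le\gamma(y-\tau-s,y)-\gamma(y-\tau,y)\le\gamma(y-\tau-s,y-s)-\gamma(y-\tau,y).
$$

The right side is the difference of two translates of a monotone function of $y$, so its integral is at most $\zeta s$. Thus $\langle\gamma\rangle$ is $\zeta$-Lipschitz in $\tau$. Taking $\gamma=G$ bounds $\langle G\rangle$ and its quotients in $\tau$ by $W$.

Next raise $a$ to $a'$, one charging letter at a time, and put $\zeta=\mu(a'-a)$. By (8), the change at letter $t$ lowers $U(u;r)$ by $\mathbf 1[x>\xi_t]\,\gamma$, where

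$$
\gamma=(X-a\mu-E)^+-(X-a'\mu-E)^+,\qquad X=r_{t-1}+R(\overline{u_{>t}}).
$$

This decrease is the difference of $\gamma$ and $\mathbf 1[x\le\xi_t]\gamma$. Both are nonincreasing in $x$ and $y$, with values in $[0,\zeta]$.

An atom equals $U(u;E-e)-U(u)$, or $U(vv')-U(v)-U(v')$, or zero in the first case when $e>E$. Summing over letters therefore bounds the quotients in $a$ and the mixed quotients by $O(W)$.

*Proof of the second bound.* Fix $x,y$ and a word of mass at most $W$. Let $\nu(a)$ be the number of linear pieces of $E\mapsto R(u)$ on $[1/\kappa,B]$. We claim that

$$
\int_{1/\kappa}^B\nu(a)\,da\lesssim\log(2+W). \tag{10}
$$

Let $t\ge2B$. If the active letters have mass at most $t$, then $\nu(a)\le Ct$ by Lemma 1(c).

Otherwise take the suffix of active mass exactly $t$. This may require splitting a letter, which does not change $R$. If $t_{\rm c}$ of this mass is charging, the suffix has total demand $t-(1+a)t_{\rm c}$. By Lemma 1(b) and (c), $\nu(a)\le Ct$ unless $|t-(1+a)t_{\rm c}|<B$. That inequality forces $t_{\rm c}\gtrsim t$ and confines $a$ to an interval of length $O(1/t)$.

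So $\{a:\nu(a)>Ct\}$ has measure $O(1/t)$. Since also $\nu\lesssim1+W$, integrating over $t$ proves (10).

Now fix $a$ as well. At most four functions $R$ occur in $G$ and $G'$. Let $\nu$ be their total number of pieces. Their slopes are 0 or 1, so the $(E,e)$-rectangle splits into $O(\nu)$ aligned polygons, on each of which $G-G'$ is an affine function of just one of $e$, $E-e$ and $E$.

By Lemma 1(b), $|G-G'|\lesssim\mu\mathcal L^2$. On each polygon, the level sets express $G-G'$ as a signed integral of indicators of aligned polygons, with total weight $O(\mu\mathcal L^2)$. Lemma 3(a) gives $[G-G']\lesssim\mu\mathcal L^2\nu$. Integrating over $a$ by (10), and then over $y$ and $\tau$, proves the bound. ∎

#### 5) Balancing all words at once

Put $\Phi_0(z)=(1,\mathcal L^{-5/2}\Phi(z))$, a vector of norm $O(1)$.

**Lemma 5.** Take at most $n$ points $z_i=(\tau_i,a_i,E_i,e_i)$ with $\tau_i\in[0,2]$ and $(a_i,E_i,e_i)$ $\kappa$-bounded, and weights $b_i\in[0,1]$. Suppose $Y=\sum_i\chi_ib_i\Phi_0(z_i)$ is $O(1)$-subgaussian. Fix $\omega$ and a constant $A$. With probability at least $1-\Gamma^{-A}$, every word with $\mu=\Delta t$ and at most $K$ letters satisfies

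$$
\Big|\sum_i\chi_ib_i\langle T_{\mathbf u}\rangle(z_i)\Big|\lesssim\mathcal L^9\,T_*(\mathbf u),
$$

where the implied constant also depends on $A$.

*Proof.* Consider atoms with $t\in\{1,\dots,K\}$ letters, letter mass $\mu=2^j\Delta t$ for some $0\le j\le\log_2K$, total mass $W=t\mu\le K$, and thresholds in $\Gamma^{-1}\mathbb Z\cap[-B-1,2]$. For each $t$ there are $\Gamma^{O(t)}$ of them.

For $f=\langle G-G'\rangle$, Lemmas 3 and 4 give $\|\Psi f\|^2\lesssim\mathcal L^8W\mu$. Apply the subgaussian tail bound and take a union bound. With the stated probability, all these atoms satisfy

$$
\Big|\sum_i\chi_ib_i\tilde f(z_i)\Big|\lesssim\mathcal L^{5/2}\sqrt{t\mathcal L}\,\sqrt{\mathcal L^8W\mu}=\mathcal L^7W, \tag{11}
$$

and also $|\sum_i\chi_ib_i|\lesssim\mathcal L$. Assume this event.

Take any atom with $\mu=\Delta t$ and at most $K$ letters. Clipping its thresholds to $[-B-1,2]$ does not change $\langle G\rangle$. Rounding them to the grid gives a function between $G(x+\Gamma^{-1},y+\Gamma^{-1})$ and $G(x-\Gamma^{-1},y-\Gamma^{-1})$. By the monotonicity argument in Lemma 4, this changes $\langle G\rangle$ by $O(W/\Gamma)$.

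The function $\langle G\rangle$ is $O(1+W)$-Lipschitz in all four variables. The smoothing in Lemma 3(b) therefore changes it by $O((1+W)/\Gamma)$.

After $O(\mathcal L)$ coarsenings, the word is empty and the atom is zero. Summing (11) along this chain, and using $n\le\Gamma$, gives

$$
\Big|\sum_i\chi_ib_i\langle G\rangle(z_i)\Big|\lesssim\mathcal L^8(1+W). \tag{12}
$$

Finally, shorten the given word by Lemma 2, so that its mass satisfies $W\lesssim T_*(\mathbf u)$. Apply (9) by repeated bisection. Single letters have $U=0$, so $T_{\mathbf u}$ equals $\sum_tu_t^+$ minus $O(\mathcal L)$ layers of atoms, each layer having total mass at most $W$.

Atoms of mass at most $1/\kappa$ vanish at the points $z_i$. For the others, (12) is $O(\mathcal L^8)$ times the mass. The remaining term $\langle\sum_tu_t^+\rangle$ is a constant in $[0,W]$. Adding these bounds proves the lemma. ∎

#### 6) Completion of the proof

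Normalize $\max_iw_i=1$ and put $s_i=\ln(\sigma_i/\sigma_0)$. Form one group with $s_i<2/\Gamma$. Form further groups with $2\Lambda\le s_i<4\Lambda$, where $\Lambda=2^j/\Gamma$ and $j\ge0$. There are $O(\mathcal L)$ nonempty groups.

Set $\tau_i=0$ in the first group and $\tau_i=s_i/\Lambda-2$ in the others. Define

$$
z_i=(\tau_i,a_i,E_i,e_i),\qquad z'_i=\Big(0,\frac1{a_i},\frac{E_i}{a_i},\frac{E_i-e_i}{a_i}\Big).
$$

Both points satisfy the hypotheses of Lemma 5. In each group, apply the Gram–Schmidt walk to the vectors

$$
\Big(w_i\Phi_0(z_i),\ \ \kappa^{-2}w_i\rho_ia_i\Phi_0(z'_i),\ \ \frac{w_i(\rho_i-1)}{\max_jw_j(\rho_j-1)}\Big),
$$

with $0/0=0$. They have norm $O(1)$, so each of the three signed sums is $O(1)$-subgaussian. A tail bound for the last one, summed over groups, gives (6).

Any fixed pair $(\mathsf C,\mathsf D)$ is described by a word whose letters are always active. Apply Lemma 5 at the points $z_i'$ with $\omega=1$, and integrate over $\ell<0$. Within each group, this bounds the signed sum of $w_i\rho_ia_iH^-_{\theta_i}$ by $O(\mathcal L^9H_*)$.

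In the first group, the same argument at the points $z_i$ handles $H^+$ once $\sigma_i$ is replaced by $\sigma_0$. The function $H^+_\theta(g)=h_\theta(g^+)$ is $O(K\Delta t\|g\|_\infty)$-Lipschitz in $\sigma$. By (4), the replacement costs $O(nK\Delta t\|g\|_\infty/\Gamma)=O(H_*)$ in total.

In a group with parameter $\Lambda$, write $\ell=\exp(\Lambda(q+y))$ with $q\in\mathbb Z$ and $y\in[0,1]$. Define a word $\mathbf u_q$ by going through the steps in order:

- If $g_k>\exp(\Lambda q)$, add a discharging letter with threshold $\Lambda^{-1}\ln g_k-q$.
- If $\sigma_0g_k<\exp(\Lambda(q-1))$, add a charging letter with threshold $\Lambda^{-1}\ln(\sigma_0g_k^+)-q+2$, where $\ln0=-\infty$.

At $(x,y)=(y-\tau_i,y)$, the active letters are exactly the steps in $\{g>\ell\}$ and $\{\sigma_ig<\ell\}$. Taking $\omega(y)=\exp(\Lambda(y-1))$ therefore gives

$$
H^+_{\theta_i}(g)=\sum_q\Lambda\exp(\Lambda(q+1))\,\langle T_{\mathbf u_q}\rangle(z_i).
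$$

For $\exp(\Lambda(q-1))<\ell<\exp(\Lambda q)$, the reference battery may use every letter of $\mathbf u_q$. This interval has length at least $\Lambda\exp(\Lambda(q-1))$, so

$$
\sum_q\Lambda\exp(\Lambda(q+1))\,T_*(\mathbf u_q)\le\exp(2\Lambda)H_*\le\kappa H_* .
$$

Lemma 5 now bounds the signed sum of $w_iH^+_{\theta_i}$ in this group by $O(\mathcal L^9H_*)$. Summing over groups proves (5). None of the events used depends on $g$, and a large enough constant $A$ gives the stated probability. ∎

### C. Proof of Proposition 3

A dispatch in $(1-\gamma)\mathcal F$ has element schedules with $c_i/a_i+d_i\le1-\gamma$ in every step. Their per-unit SOEs stay at least $\gamma/\kappa$ from both limits. Fix one scheduling step, and let $p=\sum_iw_i(d_i-\sigma_ic_i)$ be its dispatch.

An element that obeys complementarity and has per-unit output $X\in[-\sigma_ia_i,1]$ loses stored energy at the rate $\varphi_i(X)=X^+-X^-/\sigma_i$. Let $n_1=\lceil C_1/\gamma\rceil$ for a large constant $C_1$. For any period of $n\ge n_1$ control steps, we construct outputs $X_i(l)$ within the power limits such that

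$$
\sum_iw_iX_i(l)=p\quad\text{for all }l,\qquad\operatorname{avg}_l\varphi_i(X_i(l))=d_i-c_i\quad\text{for all }i. \tag{13}
$$

*A pattern with excess losses.* Put

$$
c'_i=c_i+\frac{\gamma}{4\kappa},\qquad d'_i=d_i+\frac{\gamma}{4\kappa},\qquad\nu_i=\frac{c'_i}{a_i}+d'_i\le1-\frac\gamma2 .
$$

Let element $i$ output $-\sigma_ia_i\nu_i$ in $\lfloor nc'_i/(a_i\nu_i)\rfloor$ control steps and $\nu_i$ in the others. Its average internal charging and discharging rates are $c_i'+O(1/n)$ and $d_i'+O(1/n)$.

Order the elements by decreasing swing $w_i\nu_i(1+\sigma_ia_i)$. Assign their charging steps consecutively around a cycle of length $n$, as in McNaughton's rule [18]. For every $j$, the number of charging elements among the first $j$ differs by at most one between any two control steps. By summation by parts, the total output varies by at most the largest swing, which is $O(\max_iw_i)$.

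From every per-unit output, subtract the deviation of the total from its time average, divided by $\sum_iw_i$. The total is now constant in time. Then add a constant to each element's output so that the second condition of (13) holds. Call the result $Y_i(l)$.

The slopes of $\varphi_i$ lie in $[1/\kappa,1]$, so both corrections are $O(1/n+\max_iw_i/\sum_iw_i)$. For large $C_1$ and $C$, each $Y_i$ respects the power limits and has $\operatorname{avg}Y_i^-/\sigma_i\ge c_i$. Since $X=\varphi_i(X)-(\sigma_i-1)X^-/\sigma_i$, the constant total of $Y$ is at most $p$.

*Matching the dispatch.* For $t\in[0,1]$, put $X_i^t=tY_i+m_i(t)$, where $m_i(t)$ is the unique constant satisfying the second condition of (13). It is continuous in $t$, and the total output of $X^t$ is constant in $l$.

At $t=1$ this total is at most $p$. At $t=0$ it is at least $p$, because $(d_i-c_i)^-\le c_i$. Hence some $t$ satisfies (13).

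The difference $X_i^t-Y_i$ is a nonincreasing function of $Y_i$. It cannot have the same strict sign at every control step, since both patterns have the same average of $\varphi_i$. Hence the range of $X_i^t$ lies between the minimum and maximum of $Y_i$, and the power limits hold.

*Energy limits.* Divide the $M$ control steps into periods of lengths between $n_1$ and $2n_1$. At the end of each period, every SOE agrees with the linear interpolation of its schedule. Within a period it deviates by $O(n_1\Delta t/M)$, which is at most $\gamma/\kappa$ for large $C$. ∎

### D. Proof of Theorem 1

Consider one round of Algorithm 1, and let $h=\sum_iw_ih_{\theta_i}$ be the revenue function before it.

*Size.* The elements surviving Step 2 satisfy $\sum_iw_i/S_i\le1+\ln\Gamma\le2\mathcal L$. Each condition in Step 3 therefore holds for at most $n/8$ elements. At most half of the others survive Step 5, so at most $5n/8$ elements remain.

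*Error.* By (4), $h_{\theta_i}\lesssim Kh_{\theta_j}$ for all $i,j$. Step 2 therefore changes $h$ by $O(Kh/\Gamma)=O(h/n)$.

Step 4 forms at most $\mathcal L+2$ groups. In the group with $2^j<S_i\le2^{j+1}$, all sizes are $O(\mathcal L2^j/n)$. The elements of the fleet up to and including the first member of this group have total size above $2^j$, and all have $\sigma_i\le\sigma_0$. By (4), $h(g)\gtrsim2^jH_*(g;\sigma_0)$.

Thus (5) is $O(\mathcal L^{11}h/n)$. By (3), (6) and Step 3, the dissipation term changes by $O(\mathcal L^2h/n)$. Summing over groups, the round changes $h(g)$ by a relative amount $O(\mathcal L^{12}/n)$, uniformly in $g$.

*Iteration.* Run rounds while $n>m=\lfloor C\varepsilon^{-1}\log^{12}(K/\varepsilon)\rfloor$. The values of $n$ decrease geometrically. The failure probabilities therefore sum to less than $1/2$, and the relative errors sum to $O(\log^{12}(2mK)/m)$.

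For large $C$, the final revenue function lies between $1-\varepsilon/4$ and $1+\varepsilon/4$ times the original. After multiplying all sizes by $1-3\varepsilon/4$, it lies between $1-\varepsilon$ and $1-\varepsilon/2$ times the original. These inequalities between support functions are the asserted inclusions.

Finally, (7) follows from $\mathcal R_M\subseteq\mathcal F$ and Proposition 3 with $\gamma=\varepsilon/2$. ∎

### E. Proof of Theorem 2

We show that a single charge–discharge cycle probes half-spaces in a three-dimensional parameter space. We then use the Fourier method of discrepancy theory [19].

*Test prices.* Take $E=2e$ and use the coordinates $v=(a/\sigma,-a,e)$. Choose a small cube $Q$ around $(4/5,-1,1)$, a small interval $I$ around $10$, and a small interval $I'$ around $15/2$. They can be chosen so that all $v\in Q$ are 2-bounded and, for $\ell\in I$ and $z\in I'$,

$$
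0<\frac\ell\sigma-z<1,\qquad\frac54<v\cdot(\ell,z,1)<\frac74<E,\qquad z+1<\min I,\qquad\max I<\sigma\min I .
$$

Note that $v\cdot(\ell,z,1)=e+a(\ell/\sigma-z)$.

Fix $z\in I'$ and a nonincreasing function $Y:I\to[5/4,7/4]$. Let the price be $z+t$ at time $t\in[0,1]$. On $(1,3]$, let it be the nonincreasing function with values in $I$ that exceeds $\ell$ for a duration $Y(\ell)$, for almost every $\ell\in I$. Sample this price at the midpoints of the $K$ steps to obtain $g$.

In Proposition 1, the integrand at levels $\ell\notin I$ does not depend on $Y$. At $\ell\in I$, the battery charges for a time $\ell/\sigma-z+O(1/K)$ and may then discharge for a time $Y(\ell)+O(1/K)$. Since $K\ge1/\varepsilon$,

$$
h_\theta(g)=h^0(\theta,z)+\int_I\min\{Y(\ell),\,v\cdot(\ell,z,1)\}\,d\ell+O(\varepsilon), \tag{14}
$$

where $h^0$ does not depend on $Y$.

Represent a probability density on $Q$ by a fleet of $N$ equal elements whose empirical measure is within Wasserstein distance $\varepsilon$ of it. This is possible for all large $N$. Given two densities with difference $\nu$, put

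$$
Z(y,\ell,z)=\int\nu(v)\,\mathbf 1[v\cdot(\ell,z,1)>y]\,dv .
$$

Fix a constant $C_0$. Call the two fleets *close* if their revenues differ by at most $C_0\varepsilon$ for every test price.

Suppose they are close. Subtracting the case $Y\equiv5/4$ in (14) gives $|\iint_SZ\,dy\,d\ell|\lesssim\varepsilon$ for every $z\in I'$ and every down-closed subset $S$ of $[5/4,7/4]\times I$.

On this rectangle, a function that is bounded by $\lambda$ and $\lambda$-Lipschitz is a difference of two nonnegative functions of size $O(\lambda)$ that are nonincreasing in both variables. Their superlevel sets are down-closed. Apply this to $Z$ itself, which vanishes at $y=7/4$, and integrate over $z$:

$$
\iiint Z^2\,dy\,d\ell\,dz\lesssim\varepsilon\,\|\nabla Z\|_\infty. \tag{15}
$$

*A large family.* The cone $\{t(\ell,z,1):t>0,\ \ell\in I,\ z\in I'\}$ contains a closed axis-parallel cube $Q'$ of side $2\pi$. Choose a smooth bump $\phi_0\ge0$, supported so near the origin that its support lies in $(-\frac12,\frac12)^3$ and $\hat\phi_0$ has no zero on $Q'$. Scale it so that $\phi=\partial_3\phi_0$ satisfies $|\phi|\le1$. Then $\int\phi=0$ and $|\hat\phi|\gtrsim1$ on $Q'$.

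Divide $Q$ into $n\asymp\delta^{-3}$ cubes of side $\delta$ with centers $v^j$. For $\chi\in\{-1,1\}^n$, take the probability density

$$
|Q|^{-1}\Big(1+\sum_j\chi_j\,\phi\big((v-v^j)/\delta\big)\Big).
$$

The contribution of bump $j$ to the half-space integral has the form

$$
Z_j=\delta^3F\Big(\frac{y-v^j\cdot(\ell,z,1)}{\delta},\ell,z\Big),
$$

where $F$ is smooth and vanishes when its first argument is outside a fixed bounded interval. So $|\nabla Z_j|\lesssim\delta^2$, the second derivatives are $O(\delta)$, and at each point only $O(\delta^{-2})$ of the gradients are nonzero.

Apply Hoeffding's inequality on a net of spacing $\delta^3$. At least half of all sign vectors satisfy

$$
\Big\|\sum_j\chi_j\nabla Z_j\Big\|_\infty\lesssim\delta\sqrt{\log(1/\delta)} . \tag{16}
$$

A Hamming ball of radius $n/4$ contains at most a fraction $\exp(-n/8)$ of all sign vectors. We can therefore select greedily $2^{\Omega(n)}$ vectors that satisfy (16) and differ pairwise in at least $n/4$ places.

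*Separation.* For two selected vectors $\chi$ and $\chi'$,

$$
\hat\nu(\xi)=|Q|^{-1}\delta^3\hat\phi(\delta\xi)\sum_j(\chi_j-\chi'_j)\exp(-\mathrm i\,\xi\cdot v^j).
$$

The function $Z$ vanishes for $y\notin[5/4,7/4]$. Its Fourier transform in $y$ has modulus $|\hat\nu(t(\ell,z,1))|/|t|$ at frequency $t$. Apply Plancherel's theorem, substitute $\xi=t(\ell,z,1)$, and use the orthogonality of the exponentials on $Q'/\delta$:

$$
\iiint Z^2\gtrsim\int_{Q'/\delta}\frac{|\hat\nu(\xi)|^2}{\xi_3^4}\,d\xi\gtrsim\delta^7\sum_j(\chi_j-\chi'_j)^2\gtrsim\delta^4 .
$$

If the two fleets were close, (15) and (16) would give $\delta^3\lesssim\varepsilon\sqrt{\log(1/\delta)}$. Choose $\delta^3$ to be a sufficiently large, bounded multiple of $\varepsilon\sqrt{\log(1/\varepsilon)}$. Then no two selected fleets are close, and there are $2^{\Omega(1/(\varepsilon\sqrt{\log(1/\varepsilon)}))}$ of them.

*Conclusion.* All revenues at test prices are $O(1)$. Two fleets with a common $\varepsilon$-model are therefore close if $C_0$ is large enough. This proves the first claim.

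For the second, suppose every selected fleet has a composite $\varepsilon$-model of order $m\le1/\varepsilon$ with $\kappa$-bounded batteries. The price $g\equiv1$ shows that $\sum_j\hat w_j\lesssim1$.

For test prices, $h_\theta$ is $O(1)$-Lipschitz in $\theta$. In $\sigma$ this follows from the objective, and in $(a,e,E-e)$ it follows by scaling a feasible schedule.

Sort the models into cells of width $\varepsilon/m$ in each size and width $\varepsilon$ in each per-unit parameter. There are $(1/\varepsilon)^{O(m)}$ cells, and fleets whose models share a cell are close for large $C_0$. Hence $m\log(1/\varepsilon)\gtrsim1/(\varepsilon\sqrt{\log(1/\varepsilon)})$. ∎

## References

[1] M. P. Evans, S. H. Tindemans and D. Angeli, "A graphical measure of aggregate flexibility for energy-constrained distributed resources," arXiv:1805.09315.

[2] Y. Wen, Z. Hu, S. You and X. Duan, "Aggregate feasible region of DERs: Exact formulation and approximate models," *IEEE Trans. Smart Grid*, vol. 13, no. 6, 2022.

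[3] K. Mukhi, G. Loho and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv preprint, 2025.

[4] F. L. Müller, J. Szabó, O. Sundström and J. Lygeros, "Aggregation and disaggregation of energetic flexibility from distributed energy resources," *IEEE Trans. Smart Grid*, vol. 10, no. 2, 2019.

[5] E. Öztürk, T. Faulwasser, K. Worthmann, M. Preißinger and K. Rheinberger, "Alleviating the curse of dimensionality in Minkowski sum approximations of storage flexibility," *IEEE Trans. Smart Grid*, vol. 15, no. 6, 2024.

[6] J. Liu, C. Chen, X. Ai, J. Fang, J. Wang and J. Wen, "Mean-field learning for storage aggregation," arXiv:2601.21039, 2026.

[7] F. Al Taha, T. Vincent and E. Bitar, "A multi-battery model for the aggregate flexibility of heterogeneous electric vehicles," *American Control Conference*, 2023.

[8] M. Elsaadany, M. R. Almassalkhi and S. H. Tindemans, "Linear aggregate model for realizable dispatch of homogeneous energy storage," *IEEE Control Systems Letters*, vol. 9, 2025.

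[9] M. Elsaadany and M. R. Almassalkhi, "Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits," arXiv:2606.01562, 2026.

[10] A. Jambulapati, J. R. Lee, Y. P. Liu and A. Sidford, "Sparsifying sums of norms," *FOCS*, 2023.

[11] V. Reis and T. Rothvoss, "Linear-size $\ell_1$ sparsifiers," arXiv:2606.28147, 2026.

[12] J. Bourgain, J. Lindenstrauss and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[13] J. Matoušek, "Improved upper bounds for approximation by zonotopes," *Acta Math.*, vol. 177, 1996.

[14] N. Bansal and H. Jiang, "Quasi-Monte Carlo beyond Hardy–Krause," arXiv:2408.06475.

[15] A. Frank and É. Tardos, "Generalized polymatroids and submodular flows," *Math. Programming*, vol. 42, 1988.

[16] N. Bansal, D. Dadush, S. Garg and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," *STOC*, 2018; arXiv:1708.01079, Theorem 1.3.

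[17] A. Nikolov, "Tighter bounds for the discrepancy of boxes and polytopes," *Mathematika*, vol. 63, 2017.

[18] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Science*, vol. 6, 1959.

[19] J. Beck and W. W. L. Chen, *Irregularities of Distribution*. Cambridge University Press, 1987.
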